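\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathcal{K}}
\newcommand{\sm}{\mathcal{B}}
\newcommand{\cls}{\mathcal{F}}
\newcommand{\grp}{\mathcal{G}}
\newcommand{\crc}{\mathcal{C}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ein}{\mathrm{in}}
\newcommand{\eout}{\mathrm{out}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
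\newcommand{\algbox}[1]{\noindent\fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}}
\allowdisplaybreaks

\begin{document}

\title{Adaptive Gradient Methods Need Randomness:\\
An Exponential Separation for Constrained Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that learning per-coordinate step sizes under constraints is exponentially easier with randomness than without it. Suppose that a function of $d$ variables has condition number $2$ after an unknown diagonal rescaling with polynomially bounded entries. We give a randomized method that minimizes it over any convex domain with $O(\ln d+\ln(1/\epsilon))$ gradients. We prove that every deterministic method needs $\widetilde{\Omega}(\sqrt{d})$ gradients just to halve the initial error, even when the objective is quadratic and the constraints express flow conservation in a fixed network. To our knowledge, this is the first exponential separation between randomized and deterministic first-order methods on a natural class of smooth strongly convex problems.

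A deterministic algorithm matches the lower bound up to logarithmic factors on every convex domain. A second one has no dependence on the dimension when the problem is unconstrained, so the constraints are what causes the separation. The lower bound also shows that the $1/T^{2}$ guarantees of the accelerated \textsc{AdaGrad} methods of Ene, Nguyen and Vladu are nearly optimal among deterministic methods for the first $\widetilde{\Theta}(\sqrt{d})$ iterations, even on functions that are almost perfectly conditioned after rescaling.
\end{abstract}

\section{Introduction}

Gradient methods are only as fast as their step sizes allow. When the variables of a problem live on different scales, a single step size has to accommodate the most sensitive one, and all the others move too slowly. A separate step size for each coordinate, that is, a diagonal preconditioner, can remove this obstacle. However, the right values are rarely known in advance.

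Adaptive methods, beginning with \textsc{AdaGrad} \citep{duchi,mcmahan}, try to infer these values while they optimize. \citet{env} brought this idea to accelerated constrained optimization. Consider a convex function that is smooth with respect to an unknown matrix $\sm=\diag(\beta_{1},\dots,\beta_{d})$ with $\beta_i\geq1$, and a convex domain of $\ell_{\infty}$ diameter $R_{\infty}$. After $T$ gradients, their algorithms \textsc{AdaACSA} and \textsc{AdaAGD+} have error
\begin{equation}
O\left(\frac{R_{\infty}^{2}\sum_{i=1}^{d}\beta_{i}\ln(2\beta_{i})}{T^{2}}\right)\ .\label{eq:env}
\end{equation}
They interpret this as learning the optimal diagonal preconditioner. On a cube, \eqref{eq:env} is indeed the usual accelerated bound for a known $\sm$, up to the logarithm. On other domains it can be much weaker. It also misses the main benefit of preconditioning. If $\sm$ makes the function well conditioned, then a method that knows $\sm$ halves the error every $O(1)$ steps, on every convex domain and in every dimension. Can a method that is not told $\sm$ do nearly as well?

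In this paper, we show that the answer depends on whether the method may flip coins. With randomness, not knowing $\sm$ costs $O(\ln d)$ additional gradients. Without it, the cost is $\widetilde{\Theta}(\sqrt{d})$. The lower bound puts no restriction on computation, on memory, or on where the method queries the function. It therefore covers every variant of \textsc{AdaGrad} or \textsc{Adam} run with exact gradients, and also deterministic quasi-Newton and cutting-plane methods.

\begin{table}[t]
\centering
{\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|r|l|l|l|l|}
\hline
method & domain & type & number of gradients & reference\\
\hline
$\sm$ is known & any & deterministic & $O(\ln\frac{1}{\epsilon})$ & Lemma \ref{lem:agd}\\
\hline
finite differences & any & deterministic & $O(d+\ln\frac{1}{\epsilon})$ & folklore\\
\hline
backtracking & $\R^{d}$ & deterministic & $O(d\ln d+\sqrt{d}\ln\frac{1}{\epsilon})$ & \citet{kunstner}\\
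\hline\hline
\textsc{RandScale} & any & randomized & $O(\ln d+\ln\frac{1}{\epsilon})$ & Theorem \ref{thm:rand}\\
\hline
every method & a subspace & deterministic & $\Omega(\sqrt{d}/\ln^{5/2}d)$ & Theorem \ref{thm:lower}\\
\hline
\textsc{BlockScale} & any & deterministic & $O(\sqrt{d}\ln\frac{d}{\epsilon})$ & Theorem \ref{thm:block}\\
\hline
\textsc{MaskedGD} & $\R^{d}$ & deterministic & $O(\ln^{2}d\cdot\ln\frac{1}{\epsilon})$ & Theorem \ref{thm:masked}\\
\hline
\end{tabular}}
\caption{The cost of reducing the initial error by a factor $\epsilon\leq1/2$. The function has condition number $\kappa=2$ with respect to an unknown diagonal matrix $\sm$ with entries in $[1,d^{2}]$. The theorems give the upper bounds for general $\kappa$ and a general range of entries.}
\label{table:results}
\end{table}

\paragraph*{Previous Work.}

Accelerated per-coordinate methods for constrained problems were also obtained by \citet{joulani}. The benchmark that we use, the condition number $\kappa$ under the best diagonal preconditioner, is the one studied by \citet{kunstner}. Their deterministic multidimensional backtracking applies to unconstrained problems. It takes $O(\sqrt{d}\,\kappa\ln(1/\epsilon))$ accepted steps and a number of rejected steps that is nearly linear in $d$. \citet{gao} use online learning to approach the rate of optimally preconditioned gradient descent asymptotically. For quadratics, \citet{jambulapati} give randomized algorithms that recover near-optimal diagonal and other structured preconditioners. The number of matrix-vector products they need is polynomial in $\kappa$ and polylogarithmic in the other parameters. Random probes are also a standard way to estimate the diagonal of a matrix \citep{bekas} and to equilibrate it \citep{bradley,dauphin}.

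On the classical Euclidean classes of convex problems, randomization essentially does not reduce the oracle complexity. This goes back to \citet{ny}; see also \citet{ws17}, \citet{braverman} for quadratics, and \citet{garg} for higher-order methods. For finite sums, where one query sees only one summand, it gives a polynomial saving \citep{ws16}. Larger gaps are known for other kinds of problems. Examples are extreme eigenvalues \citep{kw}, sparse recovery in $\ell_{2}$ \citep{cdd}, and stationary points of non-smooth non-convex functions \citep{jordan}.

\paragraph*{Our Contributions.}

For constant $\kappa\geq2$, we determine up to logarithmic factors how many gradients it takes to optimize with an unknown diagonal preconditioner (Table \ref{table:results}). The main result is the deterministic lower bound. It holds for quadratic objectives and linear equality constraints. It extends to methods that make $P$ queries in parallel, where $\widetilde{\Theta}(\sqrt{d/P})$ rounds are necessary and sufficient. It also gives lower bounds for methods with few random bits, for strongly monotone variational inequalities, and for linear systems that have a good sparse preconditioner.

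The idea of the proof is as follows. Most coordinate vectors are nearly orthogonal to the span of $T$ given queries, and a small tilt makes them exactly orthogonal. The same fact underlies the lower bound of \citet{cdd}. We show that an adversary can change the curvature along about $T$ tilted vectors by a factor of about $d/T$, upward or downward, and still keep the Hessian within a factor $2$ of a diagonal matrix. We take the coordinates to be the edges of a network. The adversary uses the hidden edges to build a cheap route with expensive walls. Since the costs differ by a factor $(d/T)^{2}$, the route matters up to length $d/T$. Each query uncovers only the next short piece of it, so we get $T\gtrsim d/T$.

Choosing new directions orthogonal to past queries is the resisting oracle of \citet{ny}. The difficulty here is that the directions must stay close to coordinate vectors, and the coordinates must form a path. We achieve both by routing through a butterfly network via intermediate destinations, in the spirit of \citet{valiant}. We select the destinations with the matrix pessimistic estimator of \citet{wx}.

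Our randomized algorithm adapts the equilibration iteration of \citet{ruiz}, in the matrix-free form of \citet{bradley} and \citet{dauphin}, to nonlinear operators. Both deterministic algorithms come from one subroutine, which repeatedly removes the coordinates that dominate a gradient difference.

We do not determine the optimal dependence on $\kappa$ and $\epsilon$, and we have not optimized constants. Our algorithms use exact gradients, may query points outside the domain, and take upper bounds on $\kappa$ and on the range of $\sm$ as input. The lower bound allows all of this.

\paragraph*{Contemporaneous Work.}

\citet{tyurin} report an accelerated method for the diagonal benchmark. The accuracy term in their bound scales with $\sqrt{\kappa}+\ln(2d)$, and there is an additive overhead. That result concerns the dependence on $\kappa$, whereas we study the overhead that remains under constraints when $\kappa$ is constant.

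\section*{Roadmap}

\noindent\begin{tabular}{lp{13cm}}
\textbf{Section \ref{sec:prelim}} & We define the function class and the oracle model.\\
\textbf{Section \ref{sec:results}} & We state the lower bound, describe the three algorithms, and give their guarantees.\\
\textbf{Section \ref{sec:lower}} & We prove the lower bound and derive its consequences.\\
\textbf{Section \ref{sec:rand}} & We analyze the randomized algorithm.\\
\textbf{Section \ref{sec:det}} & We analyze the two deterministic algorithms.
\end{tabular}

\section{Preliminaries}
\label{sec:prelim}

\paragraph*{Constrained Convex Optimization.}

Let $\kappa\geq1$ and $\rho\geq3$. The class $\cls(\kappa,\rho)$ consists of the differentiable functions $f\colon\R^{d}\to\R$ for which there is a matrix $\sm=\diag(\beta_{1},\dots,\beta_{d})$ with $1\leq\beta_{i}\leq\rho$ such that
\begin{equation}
\frac{1}{2\kappa}\norm{u}_{\sm}^{2}\leq f(x+u)-f(x)-\ip{\nabla f(x)}{u}\leq\frac{1}{2}\norm{u}_{\sm}^{2}\qquad\text{for all }x,u\in\R^{d}\ .\label{eq:class}
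\end{equation}
Here $\norm{u}_{\sm}^{2}=u^{\top}\sm u$. A method receives $\kappa$, $\rho$, a closed convex set $\dom\subseteq\R^{d}$, and a point $x_{0}\in\dom$. It does not receive $\sm$. Let $x^{*}$ be the minimizer of $f$ over $\dom$. An \emph{$\epsilon$-solution} is a point $\widehat{x}\in\dom$ with
\[
f(\widehat{x})-f(x^{*})\leq\epsilon\left(f(x_{0})-f(x^{*})\right)\ .
\]
As in \citep{env}, our algorithms access $\dom$ through projections in diagonal norms.

For $y=\nabla f(x+u)-\nabla f(x)$, the standard co-coercivity and strong monotonicity inequalities \citep[Section 2.1]{nesterov}, applied in the variables $\sm^{1/2}x$, read
\begin{equation}
\norm{y}_{\sm^{-1}}^{2}\leq\ip{y}{u}\qquad\text{and}\qquad\norm{u}_{\sm}^{2}\leq\kappa\ip{y}{u}\ .\label{eq:secant}
\end{equation}

\paragraph*{Variational Inequalities.}

We also consider operators $F\colon\R^{d}\to\R^{d}$ such that, for a matrix $\sm$ as above and all $x,u\in\R^{d}$,
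\begin{equation}
\norm{F(x+u)-F(x)}_{\sm^{-1}}\leq\norm{u}_{\sm}\qquad\text{and}\qquad\norm{u}_{\sm}^{2}\leq\kappa\ip{F(x+u)-F(x)}{u}\ .\label{eq:operator}
\end{equation}
The solution is then the point $x^{*}\in\dom$ with $\ip{F(x^{*})}{x-x^{*}}\geq0$ for all $x\in\dom$. By \eqref{eq:secant} and Cauchy-Schwarz, $F=\nabla f$ satisfies \eqref{eq:operator}.

\paragraph*{Oracle Model.}

A query at a point $x\in\R^{d}$ returns $f(x)$ and $\nabla f(x)$. A \emph{deterministic method with $T$ rounds of $P$ queries} submits $P$ points in each round and then outputs a point $\widehat{x}\in\dom$. The queries and the output are arbitrary functions of the input and of the answers from earlier rounds. The usual sequential model is $P=1$.

\paragraph*{Notation.}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. We write $e_{i}$ for the $i$-th coordinate vector and $D_{i}$ for the $i$-th entry of a diagonal matrix $D$. Throughout, $d\geq2$ and $\epsilon,\delta\in(0,1/2]$. A tilde hides factors that are polylogarithmic in $d$.

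\medskip
Once an approximation of $\sm$ is available, a standard method finishes the job.

\begin{lem}
\label{lem:agd}
Let $f$ satisfy \eqref{eq:class}. Given $Q\geq1$ and a diagonal matrix $D$ with $\sm\preceq D\preceq Q\sm$, one can deterministically find an $\epsilon$-solution with $O(\sqrt{\kappa Q}\ln(1/\epsilon))$ queries.
\end{lem}

\begin{proof}
The function is $1$-smooth with respect to $\norm{\cdot}_{D}$. Starting from $x\in\dom$, $n$ steps of the accelerated projected gradient method in this norm give a point $x'\in\dom$ with $f(x')-f(x^{*})\leq2\norm{x-x^{*}}_{D}^{2}/(n+1)^{2}$ \citep[Theorem 4.4]{bt}. By \eqref{eq:class} and the optimality of $x^{*}$, we have $\norm{x-x^{*}}_{D}^{2}\leq2\kappa Q(f(x)-f(x^{*}))$. Thus $\lceil\sqrt{8\kappa Q}\rceil$ steps halve the error, and it suffices to repeat this $\lceil\log_{2}(1/\epsilon)\rceil$ times.
\end{proof}

\section{A Lower Bound and Adaptive Schemes for Constrained Convex Optimization}
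\label{sec:results}

\subsection{Lower Bound for Deterministic Methods}

The following theorem is our main result. The subspace $\crc$ in it depends only on $d$. It is the space of circulations in an explicit network.

\begin{thm}
\label{thm:lower}
There are an absolute constant $c>0$ and, for each $d$, a linear subspace $\crc\subseteq\R^{d}$ with the following property. Let $\dom$ be either $\crc$ or $\crc\cap[-1,1]^{d}$, and let $x_{0}=0$. Let $P$ and $T$ be positive integers with
\[
PT^{2}\leq\frac{c\,d}{\ln^{5}d}\ .
\]
For every deterministic method with $T$ rounds of $P$ queries, there is a quadratic function $f\in\cls(2,d^{2})$, with matrix $\sm=\diag(\beta_{1},\dots,\beta_{d})$ in \eqref{eq:class}, on which the output satisfies
\[
f(\widehat{x})-f(x^{*})\geq\frac{3}{4}\left(f(x_{0})-f(x^{*})\right)\geq\frac{c\sum_{i=1}^{d}\beta_{i}}{PT^{2}\ln^{5}d}\ .
\]
\end{thm}

Take $P=1$. The first inequality says that halving the error takes $\Omega(\sqrt{d}/\ln^{5/2}d)$ queries. The bounded domain has $R_{\infty}\leq2$, so the second inequality matches \eqref{eq:env} up to a factor $O(\ln^{6}d)$. Thus, in this range of $T$, knowing that $\kappa=2$ does not let a deterministic method substantially improve on the worst-case guarantee of \textsc{AdaACSA} and \textsc{AdaAGD+}. We prove the theorem in Section \ref{sec:lower}.

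\subsection{Randomized Scheme}

\begin{figure}[t]
\algbox{%
Let $\Gamma_{j}=16^{(4/3)^{j}}$ and $m_{j}=\left\lceil2\ln(2^{j+1}d/\delta)/\ln\Gamma_{j}\right\rceil$. Let $n\geq0$ be the least integer with $\Gamma_{n}^{8}\geq\rho$. Let $D=\rho I$.

\smallskip
For $j=n,n-1,\dots,0$, draw $2m_{j}-1$ pairs $(\xi,\xi')$ of standard Gaussian vectors, all independent. For each pair and each $i\in[d]$, compute
\[
Z_{i}=D_{i}^{-1/2}\left|F_{i}(D^{-1/2}\xi)-F_{i}(D^{-1/2}\xi')\right|\ .
\]
Let $\overline{Z}_{i}$ be the median of $Z_{i}$ over the pairs, and update $D_{i}\leftarrow\kappa\Gamma_{j}\overline{Z}_{i}D_{i}$ for all $i\in[d]$.

\smallskip
Return $D$.}
\caption{\textsc{RandScale} algorithm. For minimization, $F=\nabla f$.}
\label{alg:rand}
\end{figure}

\textsc{RandScale} (Figure \ref{alg:rand}) maintains an upper bound $D$ on $\sm$. In each stage, it measures how much each coordinate of the gradient fluctuates under Gaussian perturbations scaled by $D^{-1/2}$. It then lowers the entries of $D$ whose fluctuation is small. The early stages can afford a large safety factor $\Gamma_{j}$, so they need very few samples.

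\begin{thm}
\label{thm:rand}
Let $F$ satisfy \eqref{eq:operator}. \textsc{RandScale} makes $O(\ln(d/\delta)+\ln\ln\rho)$ queries. With probability at least $1-\delta$, it returns a diagonal matrix $D$ with $\sm\preceq D\preceq2^{24}\kappa^{2}\sm$.

Consequently, for every $f\in\cls(\kappa,\rho)$ and every closed convex set $\dom$, an $\epsilon$-solution can be found with probability at least $1-\delta$ using
\[
O\left(\ln\frac{d}{\delta}+\ln\ln\rho+\kappa^{3/2}\ln\frac{1}{\epsilon}\right)
\]
queries.
\end{thm}

We give the proof in Section \ref{sec:rand}. Theorems \ref{thm:lower} and \ref{thm:rand} together give the separation.

\begin{cor}
For $f\in\cls(2,d^{2})$ and $\dom=\crc$, a randomized method finds a $1/d$-solution with probability at least $1-1/d$ using $O(\ln d)$ queries. Every deterministic method needs $\Omega(\sqrt{d}/\ln^{5/2}d)$ queries in the worst case to find a $1/2$-solution.
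\end{cor}

\subsection{Deterministic Schemes}

Both deterministic algorithms use the subroutine \textsc{Peel} (Figure \ref{alg:det}). It probes the function in a direction $u$ and deletes the coordinates whose apparent curvature is at least half of the average. \textsc{BlockScale} runs it on blocks of $b$ coordinates, which locates every $\beta_{i}$ within a factor $4\kappa b^{2}$. \textsc{MaskedGD} never estimates $\sm$. It peels the gradient and steps along the best of the resulting vectors.

\begin{figure}[t]
\algbox{%
$\textsc{Peel}(x,u_{0},S)$. For $s=0,\dots,S-1$, stopping early if $u_{s}=0$, compute:
\begin{align*}
y_{s} & =\nabla f(x+u_{s})-\nabla f(x)\ ,\qquad a_{s}=\ip{y_{s}}{u_{s}}\ ,\\
O_{s} & =\left\{ i\colon u_{s,i}\neq0\text{ and }\frac{y_{s,i}}{u_{s,i}}\geq\frac{a_{s}}{2\norm{u_{s}}^{2}}\right\} \ ,\\
u_{s+1} & =u_{s}\text{ with the coordinates in }O_{s}\text{ set to zero.}
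\end{align*}

$\textsc{BlockScale}(b)$. Partition $[d]$ into $\lceil d/b\rceil$ blocks of size at most $b$. For each block, run $\textsc{Peel}(x_{0},u_{0},\lceil4\kappa\ln(2d\rho)\rceil)$, where $u_{0}$ is the indicator vector of the block. Set $D_{i}=\kappa a_{s}$ for every $s$ and every $i\in O_{s}$. Return $D$.

\medskip
\textsc{MaskedGD}. Let $S=\lceil4\kappa\ln(2\rho^{2})\rceil$ and $x=x_{0}$. Repeat the following $\lceil8\kappa^{2}S\ln(1/\epsilon)\rceil$ times, stopping early if $\nabla f(x)=0$. Run $\textsc{Peel}(x,\nabla f(x),S)$, choose the step $s$ that maximizes $\norm{u_{s}}^{4}/a_{s}$, and update
\[
x\leftarrow x-\frac{\norm{u_{s}}^{2}}{\kappa a_{s}}\,u_{s}\ .
\]
Return $x$.}
\caption{The \textsc{Peel} subroutine and the two deterministic algorithms.}
\label{alg:det}
\end{figure}

\paragraph*{Convergence Guarantees for \textsc{BlockScale}.}

For constant $\kappa$, the next theorem matches the number of rounds in Theorem \ref{thm:lower} up to logarithmic factors.

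\begin{thm}
\label{thm:block}
Let $f\in\cls(\kappa,\rho)$, let $\dom$ be any closed convex set, and let $1\leq P\leq d$. \textsc{BlockScale} with $b=\lceil\sqrt{d/P}\rceil$, followed by the method of Lemma \ref{lem:agd}, finds an $\epsilon$-solution in
\[
O\left(\kappa\sqrt{\frac{d}{P}}\,\ln\frac{d\rho}{\epsilon}\right)
\]
rounds of $P$ queries.
\end{thm}

\paragraph*{Convergence Guarantees for \textsc{MaskedGD}.}

Without constraints, determinism costs no power of the dimension.

\begin{thm}
\label{thm:masked}
Let $f\in\cls(\kappa,\rho)$ and $\dom=\R^{d}$. \textsc{MaskedGD} finds an $\epsilon$-solution using $O(\kappa^{4}\ln^{2}\rho\cdot\ln(1/\epsilon))$ queries.
\end{thm}

We prove both theorems in Section \ref{sec:det}.

\section{Analysis of the Lower Bound}
\label{sec:lower}

We first show that slightly tilted coordinate vectors can carry very different curvatures while the Hessian stays close to a diagonal matrix. We then describe the network and the adversary. Finally, we bound the error of the method.

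\subsection{Tilted Coordinates}

\begin{lem}
\label{lem:tilt}
Let $X_{1}\subseteq\dots\subseteq X_{m}$ be subspaces of $\R^{n}$. Let $i_{1},\dots,i_{m}$ be distinct coordinates with $e_{i_{j}}\in X_{j+1}$ for $j<m$. Let $r_{j}$ be the orthogonal projection of $e_{i_{j}}$ onto $X_{j}$. Suppose that $\theta>0$ and $L\geq1$ satisfy
\[
\sum_{j=1}^{m}r_{j}r_{j}^{\top}\preceq\theta I\qquad\text{and}\qquad L\theta\left(1+\lceil\log_{2}m\rceil\right)\leq10^{-3}\ .
\]
Let $v_{j}=(e_{i_{j}}-r_{j})/\Vert e_{i_{j}}-r_{j}\Vert$. For any $\lambda_{1},\dots,\lambda_{m}\in[1/L,L]$, the matrices
\[
H=I+\sum_{j=1}^{m}(\lambda_{j}-1)v_{j}v_{j}^{\top}\qquad\text{and}\qquad\Lambda=I+\sum_{j=1}^{m}(\lambda_{j}-1)e_{i_{j}}e_{i_{j}}^{\top}
\]
satisfy $0.81\Lambda\preceq H\preceq1.21\Lambda$.
\end{lem}

\begin{proof}
Let $E$, $R$ and $V$ be the matrices with columns $e_{i_{j}}$, $r_{j}$ and $v_{j}$. We have $\norm{R}\leq\sqrt{\theta}$. We also have $V=(E-R)W$, where $W$ is diagonal with entries $(1-\norm{r_{j}}^{2})^{-1/2}\in[1,1.001]$. For $j<j'$, we have $v_{j}\in X_{j'}$ and $v_{j'}\perp X_{j'}$. Hence the columns of $V$ are orthonormal.

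We first show that $R^{\top}E$ is much smaller than $R$. Its $(j,j')$ entry is $\langle r_{j},e_{i_{j'}}\rangle$. If $j'<j$, then $e_{i_{j'}}\in X_{j}$, so this entry equals $\langle e_{i_{j}},e_{i_{j'}}\rangle=0$. If $j'\geq j$, then $r_{j}\in X_{j'}$, so it equals $\langle r_{j},r_{j'}\rangle$. Thus $R^{\top}E$ is the upper triangular part of $R^{\top}R$.

Taking the upper triangular part of an $m\times m$ matrix increases its norm by a factor of at most $1+\lceil\log_{2}m\rceil$. This classical bound \citep{kp} follows by induction: split the indices into two halves, bound the off-diagonal block by the norm of the matrix, and recurse on the two diagonal blocks. Therefore
\begin{equation}
L\,\Vert R^{\top}E\Vert\leq10^{-3}\ .\label{eq:cross}
\end{equation}

Now fix $x$ with $\norm{x}_{\Lambda}=1$. Write $x=Ea+z$ with $E^{\top}z=0$, and let $\Sigma=\diag(\sqrt{\lambda_{1}},\dots,\sqrt{\lambda_{m}})$. We have
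\begin{align*}
1=\norm{x}_{\Lambda}^{2} & =\norm{z}^{2}+\norm{\Sigma a}^{2}\ ,\\
\norm{x}_{H}^{2} & =\Vert(I-VV^{\top})x\Vert^{2}+\Vert\Sigma V^{\top}x\Vert^{2}\ .
\end{align*}
In particular, $\norm{z}\leq1$, $\norm{\Sigma a}\leq1$ and $\norm{a}\leq\sqrt{L}$. By the triangle inequality,
\[
\left|\norm{x}_{H}-1\right|\leq\underbrace{\Vert(I-VV^{\top})x-z\Vert}_{(\star)}+\underbrace{\Vert\Sigma(V^{\top}x-a)\Vert}_{(\star\star)}\ .
\]
Since $(I-VV^{\top})E=(I-VV^{\top})R$ and $V^{\top}z=-WR^{\top}z$, we have
\[
(\star)=\Vert(I-VV^{\top})Ra+VWR^{\top}z\Vert\leq\sqrt{L\theta}+1.001\sqrt{\theta}\ .
\]
Since $V^{\top}x=W(a-R^{\top}z-R^{\top}Ea)$, inequality \eqref{eq:cross} gives
\[
(\star\star)\leq\norm{(W-I)\Sigma a}+\Vert\Sigma WR^{\top}z\Vert+\Vert\Sigma WR^{\top}Ea\Vert\leq0.001+1.001\sqrt{L\theta}+1.001\cdot10^{-3}\ .
\]
We have $\sqrt{\theta}\leq\sqrt{L\theta}\leq0.032$, so the two bounds sum to less than $0.1$. Hence $0.9\leq\norm{x}_{H}\leq1.1$.
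\end{proof}

\subsection{The Network}

By taking $c$ small, we may assume that $d\geq48$, since the theorem is otherwise vacuous. Let $\ell\geq2$ be the largest integer with $6\ell2^{\ell}\leq d$, and let $N=2^{\ell}$. Then $d/(18\ell)\leq N\leq d/12$.

The network has a vertex $(j,p)$ for each \emph{layer} $j\in\{0,\dots,2\ell-1\}$ and each \emph{row} $p\in\{0,1\}^{\ell}$. Layers are counted modulo $2\ell$. The \emph{active bit} of layer $j$ is bit $1+(j\bmod\ell)$. There is a \emph{butterfly edge} from $(j,p)$ to $(j+1,q)$ whenever $p$ and $q$ agree outside the active bit of layer $j$. There is also a \emph{hub} vertex, with an edge called a \emph{spoke} from the hub to each $(j,p)$.

We identify the $6\ell N$ edges with coordinates of $\R^{d}$. We let $\crc$ be the space of vectors that conserve flow at every vertex and vanish on the remaining coordinates. Flows may have either sign.

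\paragraph*{Groups and Marks.}

The butterfly edges leaving a layer split into $N/2$ \emph{switches}, according to the values of the inactive bits. Each switch is a complete bipartite graph with four edges. We divide the edges associated with a layer into five \emph{groups}. One group consists of the $N$ spokes into the layer. The other four consist of the butterfly edges leaving the layer, classified by the values of the active bit at their two ends. Each of these four groups has one edge from each switch.

A vertex $(j,p)$ \emph{marks} five edges: its spoke, and the four edges of the switch that contains its outgoing edges. This is one edge from each group of layer $j$. If $p$ is uniformly random, then each marked edge is uniformly distributed in its group.

\paragraph*{Segments.}

Let $M=T+2$ and $k=M\ell$. A sequence of rows $p_{0},\dots,p_{M}$ defines a directed walk $w_{0},\dots,w_{k}$ as follows. For $1\leq t\leq M$ and $0\leq s\leq\ell$, the vertex $w_{(t-1)\ell+s}$ lies in layer $(t-1)\ell+s$. Its row consists of the first $s$ bits of $p_{t}$ and the last $\ell-s$ bits of $p_{t-1}$. The $\ell$ vertices with $0\leq s<\ell$ form \emph{segment} $t$.

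Let $\grp_{t}$ be the set of groups of layers $0,\dots,\ell-1$ if $t$ is odd, and of layers $\ell,\dots,2\ell-1$ if $t$ is even. It contains $5\ell$ groups, which have $3\ell N$ coordinates in total. Segment $t$ marks exactly one coordinate in each group $J\in\grp_{t}$. We denote this coordinate by $i_{J}(p_{t-1},p_{t})$. If $p$ and $q$ are independent uniformly random rows, then $i_{J}(p,q)$ is uniformly distributed in $J$.

\paragraph*{Weights.}

We set
\[
L=\frac{N}{2\cdot10^{6}\,\ell^{3}PM}\ ,\qquad\mu=\frac{L}{64k^{2}}\ ,\qquad\eta=\frac{360\,\ell PM}{N}\ ,\qquad\theta=2\ell\eta\ .
\]
We have $M\leq3T$, $N\geq d/(18\ell)$ and $\ell\leq\log_{2}d$. Thus, for small enough $c$, the assumption on $PT^{2}$ gives $L\geq8k$. It follows that
\begin{equation}
\frac{1}{L}\leq\mu\leq L\ ,\qquad M\leq L\leq N\ ,\qquad2\ell L\theta\leq10^{-3}\ ,\qquad\eta<1\ .\label{eq:params}
\end{equation}

An edge marked by $w_{s}$ is \emph{open} in two cases: it is the edge from $w_{s}$ to $w_{s+1}$ and $1\leq s\leq k-2$, or it is the spoke of $w_{s}$ and $s\in\{1,k-1\}$. The other marked edges are \emph{walls}. An open edge $i$ has weight $\lambda_{i}=\mu$, and a wall has weight $\lambda_{i}=L$. We write $\ein$ for the spoke of $w_{1}$ and $\eout$ for the spoke of $w_{k-1}$. They are marked by segments $1$ and $M$, respectively.

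We will make sure that no edge is marked twice. Then there are $4k$ walls, and the $k$ open edges form a simple cycle through the hub.

\subsection{The Adversary}

Fix a deterministic method, and regard its output $\widehat{x}$ as the only query of round $T+1$. Let $p_{0}$ be any row. In step $t=1,\dots,M$, the adversary sees the queries of round $t$, if there are any, and then chooses $p_{t}$.

For $J\in\grp_{t}$, let $X_{t,J}\subseteq\R^{J}$ be the span of the following vectors:
\begin{itemize}
\item the restrictions to $J$ of the queries of rounds $1,\dots,t-1$;
\item the vectors $e_{i}$ for the coordinates $i\in J$ marked by segments $1,\dots,t-1$.
\end{itemize}
We have $\dim X_{t,J}\leq2PM$. Let $\Pi_{t,J}$ be the orthogonal projection onto $X_{t,J}$. When segment $t$ marks the coordinate $i\in J$, we define
\[
r_{i}=\Pi_{t,J}e_{i}\ ,\qquad v_{i}=\frac{e_{i}-r_{i}}{\norm{e_{i}-r_{i}}}\ ,
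\]
and we extend $v_{i}$ by zeros outside $J$. Thus $v_{i}$ is orthogonal to every query made before round $t$. Let
\[
H_{t}=I+\sum_{i\text{ marked by segments }1,\dots,t}(\lambda_{i}-1)v_{i}v_{i}^{\top}\ ,\qquad g_{t}(x)=\frac{1}{2}x^{\top}H_{t}x-2\mu k\,x_{\ein}\ .
\]
In round $t\leq T$, the adversary answers with the values and gradients of $\frac{L}{1.21}g_{t}$. The final function is $f=\frac{L}{1.21}g_{M}$.

It remains to choose the rows. Segment $t+1$ must start where segment $t$ ends, so the adversary has to look one step ahead. This is possible because consecutive segments use disjoint sets of groups.

\begin{lem}
\label{lem:route}
The adversary can choose $p_{1},\dots,p_{M}$ so that no coordinate is marked twice and, for every group $J$,
\[
\sum_{i\in J\text{ marked}}r_{i}r_{i}^{\top}\preceq\theta I\ .
\]
\end{lem}

\begin{proof}
For $J\in\grp_{t}$, define the $J\times J$ matrix $Y_{t,J}$ and the potential $\Phi_{t}$ by
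\[
Y_{t,J}=\exp\Bigg(\frac{1}{\eta}\sum_{i\in J\text{ marked before step }t}r_{i}r_{i}^{\top}\Bigg)\ ,\qquad\Phi_{t}=\sum_{J\in\grp_{t}}\tr(Y_{t,J})\ .
\]
We have $\Phi_{1}=\Phi_{2}=3\ell N$. For rows $p$ and $q$, let $\varrho_{t,J}(p,q)=\Pi_{t,J}e_{i_{J}(p,q)}$ and
\[
\cost_{t}(p,q)=\frac{18}{\eta}\sum_{J\in\grp_{t}}\norm{\varrho_{t,J}(p,q)}^{2}+\frac{N}{2\Phi_{t}}\sum_{J\in\grp_{t}}\varrho_{t,J}(p,q)^{\top}Y_{t,J}\,\varrho_{t,J}(p,q)\ .
\]
Every group has at least $N/2$ coordinates. Thus, for independent uniformly random $p$ and $q$,
\begin{align*}
\E\norm{\varrho_{t,J}(p,q)}^{2} & =\frac{\dim X_{t,J}}{|J|}\leq\frac{4PM}{N}=\frac{\eta}{90\ell}\ ,\\
\E\left[\varrho_{t,J}(p,q)^{\top}Y_{t,J}\,\varrho_{t,J}(p,q)\right] & =\frac{\tr(\Pi_{t,J}Y_{t,J}\Pi_{t,J})}{|J|}\leq\frac{2\tr(Y_{t,J})}{N}\ .
\end{align*}
Summing over the $5\ell$ groups gives $\E[\cost_{t}(p,q)]\leq2$. Call a row $p$ \emph{good for step $t$} if $\E_{q}[\cost_{t}(p,q)]\leq6$. By Markov's inequality, at least two thirds of the rows are good for step $t$.

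We maintain the invariant that $p_{t-1}$ is good for step $t$. It holds for $t=1$ because $\cost_{1}=0$. Now consider step $t$. By the invariant and Markov's inequality, at least two thirds of the rows $q$ satisfy $\cost_{t}(p_{t-1},q)\leq18$. If $t<M$, the function $\cost_{t+1}$ depends only on the queries of rounds $1,\dots,t$ and on segments $t-1,t-3,\dots$. In particular, it is determined before $p_{t}$ is chosen. Hence the adversary can choose $p_{t}$ such that
\[
\cost_{t}(p_{t-1},p_{t})\leq18
\]
and, if $t<M$, such that $p_{t}$ is good for step $t+1$.

The first term of the cost shows that $\norm{r_{i}}^{2}\leq\eta<1$ for each coordinate $i$ marked in step $t$. Thus $e_{i}\notin X_{t,J}$, which means that $i$ was not marked before and that $v_{i}$ is well defined. It also follows that $\exp(r_{i}r_{i}^{\top}/\eta)\preceq I+2r_{i}r_{i}^{\top}/\eta$. The Golden-Thompson inequality states that $\tr(e^{A+A'})\leq\tr(e^{A}e^{A'})$ for symmetric matrices $A$ and $A'$. It gives
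\[
\tr(Y_{t+2,J})\leq\tr(Y_{t,J})+\frac{2}{\eta}r_{i}^{\top}Y_{t,J}r_{i}\ .
\]
We sum over $J\in\grp_{t}$ and use the second term of the cost:
\[
\Phi_{t+2}\leq\Phi_{t}+\frac{2}{\eta}\cdot\frac{36\Phi_{t}}{N}\leq\left(1+\frac{1}{5M}\right)\Phi_{t}\ .
\]
Therefore $\Phi_{M+1}$ and $\Phi_{M+2}$ are at most $3\ell Ne^{1/5}\leq e^{2\ell}$. For every group, the largest eigenvalue of $\sum r_{i}r_{i}^{\top}$ is thus at most $2\ell\eta=\theta$.
\end{proof}

From now on, we fix these rows and write $H=H_{M}$ and $g=g_{M}$. Let $\Lambda$ be the diagonal matrix with entry $\lambda_{i}$ on the marked coordinates and $1$ elsewhere.

\begin{lem}
\label{lem:valid}
All answers of the adversary agree with $f$. We have $0.81\Lambda\preceq H\preceq1.21\Lambda$, and this remains true if the weights in $H$ and $\Lambda$ are replaced by any other weights in $[1/L,L]$. The function $f$ belongs to $\cls(2,d^{2})$, with $\sm=L\Lambda$.
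\end{lem}

\begin{proof}
A query $x$ of round $t$ is orthogonal to $v_{i}$ for every $i$ marked after step $t$. Hence $Hx=H_{t}x$, so $g$ and $g_{t}$ have the same value and gradient at $x$.

The matrices $H$ and $\Lambda$ are block diagonal, with one block for each group. They equal the identity on the remaining coordinates. Within a group, the subspaces $X_{t,J}$ are nested, and each contains the coordinate vectors marked earlier. The number of marked coordinates in a group is $m\leq M\leq N$, so $1+\lceil\log_{2}m\rceil\leq2\ell$. By Lemma \ref{lem:route} and \eqref{eq:params}, Lemma \ref{lem:tilt} applies to each block, for any weights in $[1/L,L]$.

The Hessian $\frac{L}{1.21}H$ of $f$ therefore lies between $\sm/2$ and $\sm$. The entries of $\sm$ lie in $[1,L^{2}]$, and $L\leq d$.
\end{proof}

\subsection{The Error of the Method}

The optimum can send flow around the open cycle. The output of the method gains nothing from the exit $\eout$ being open, so its flow has to pay for crossing the walls.

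\begin{lem}
\label{lem:error}
We have
\[
g(x^{*})\leq-\mu k\qquad\text{and}\qquad g(\widehat{x})\geq-\frac{\mu k}{4}\ .
\]
\end{lem}

\begin{proof}
Let $x^{\circ}$ be the unit circulation around the open cycle with $x_{\ein}^{\circ}=1$. It belongs to $\crc\cap[-1,1]^{d}$. By Lemma \ref{lem:valid},
\[
g(x^{*})\leq g(x^{\circ})\leq\frac{1.21}{2}\mu k-2\mu k\leq-\mu k\ .
\]

Let $U=\{w_{1},\dots,w_{k-1}\}$. Every edge incident to a vertex $w_{s}\in U$ is marked: its spoke and its outgoing edges are marked by $w_{s}$, and its two incoming butterfly edges are marked by $w_{s-1}$. The open butterfly edges have both ends in $U$. Let $\mathcal{A}$ consist of the walls and the edge $\eout$, so that $|\mathcal{A}|\leq5k$. Then every edge between $U$ and its complement, other than $\ein$, belongs to $\mathcal{A}$. Since $\widehat{x}$ is a circulation, its net flow into $U$ is zero. By Cauchy-Schwarz,
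\[
\widehat{x}_{\ein}^{2}\leq\Bigg(\sum_{i\in\mathcal{A}}|\widehat{x}_{i}|\Bigg)^{2}\leq5k\sum_{i\in\mathcal{A}}\widehat{x}_{i}^{2}\ .
\]
Let $H'$ and $\Lambda'$ be obtained from $H$ and $\Lambda$ by raising the weight of $\eout$ from $\mu$ to $L$. The edge $\eout$ is marked in step $T+2$, and $\widehat{x}$ is the query of round $T+1$. Hence $v_{\eout}\perp\widehat{x}$. By Lemma \ref{lem:valid},
\[
\widehat{x}^{\top}H\widehat{x}=\widehat{x}^{\top}H'\widehat{x}\geq0.81\,\widehat{x}^{\top}\Lambda'\widehat{x}\geq0.81L\sum_{i\in\mathcal{A}}\widehat{x}_{i}^{2}\geq\frac{L}{8k}\widehat{x}_{\ein}^{2}=8\mu k\,\widehat{x}_{\ein}^{2}\ .
\]
Therefore $g(\widehat{x})\geq\mu k\left(4\widehat{x}_{\ein}^{2}-2\widehat{x}_{\ein}\right)\geq-\mu k/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemma \ref{lem:valid}, $f$ belongs to $\cls(2,d^{2})$ and the method outputs $\widehat{x}$ when it is run on $f$. Lemma \ref{lem:error} gives $g(\widehat{x})\geq g(x^{*})/4$. Since $g(0)=0$, we obtain
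\[
g(\widehat{x})-g(x^{*})\geq\frac{3}{4}\left(g(0)-g(x^{*})\right)\geq\frac{3}{4}\mu k=\frac{3L}{256k}=\Omega\left(\frac{d}{PT^{2}\ln^{5}d}\right)\ .
\]
Since $kL\leq N\leq d/12$, we have $\sum_{i}\beta_{i}=L\tr(\Lambda)\leq L(d+5kL)\leq2Ld$. Multiplying the last display by $L/1.21$ gives the theorem, after decreasing $c$ if necessary.
\end{proof}

\subsection{Consequences}

The parallel form of the lower bound shows that a method with polylogarithmically many queries needs $(1-o(1))\log_{2}d$ random bits.

\begin{cor}
Consider a method for $\dom=\crc$ and $x_{0}=0$ that makes $T$ queries and uses at most $n$ random bits, where $2^{n}(T+1)^{2}\leq c\,d/\ln^{5}d$. There is a function in $\cls(2,d^{2})$ on which it fails to find a $1/2$-solution for every value of its random bits.
\end{cor}

\begin{proof}
Run the method on all $2^{n}$ bit strings in parallel. Use one more round to evaluate the outputs, and return the best one. This is a deterministic method with $T+1$ rounds of $2^{n}$ queries, so Theorem \ref{thm:lower} applies.
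\end{proof}

Eliminating the constraints gives a lower bound for linear systems with an unknown sparse preconditioner.

\begin{cor}
For infinitely many $n$, there is an $n\times n$ sparsity pattern with at most seven entries per row for which the following holds. An algorithm receives a vector $h$ and can multiply by a positive definite matrix $A$. It is promised that $A\preceq A'\preceq2A$ for some matrix $A'$ with this pattern. If it is deterministic, then it needs $\Omega(\sqrt{n}/\ln^{5/2}n)$ products in the worst case to find $\widehat{y}$ with $\Vert\widehat{y}-A^{-1}h\Vert_{A}^{2}\leq\frac{1}{2}\Vert A^{-1}h\Vert_{A}^{2}$.
\end{cor}

\begin{proof}
Let $d=6\ell N$ and $n=4\ell N$. Any assignment $y\in\R^{n}$ of flows to the butterfly edges extends uniquely to a circulation $Cy\in\crc$. For a quadratic $f\in\cls(2,d^{2})$, let
\[
A=C^{\top}(\nabla^{2}f)C\ ,\qquad A'=C^{\top}\sm C\ ,\qquad h=-C^{\top}\nabla f(0)\ .
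\]
Then $A\preceq A'\preceq2A$. An off-diagonal entry of $A'$ is nonzero only if the two butterfly edges share a vertex, so each row has at most seven nonzero entries. One query to $f$ gives $h$, and each further query gives one product with $A$. Finally, $f(Cy)-f(x^{*})=\frac{1}{2}\Vert y-A^{-1}h\Vert_{A}^{2}$. The claim follows from Theorem \ref{thm:lower}.
\end{proof}

The matrices $A'$ in this proof are nonnegative combinations of $d$ known rank-one matrices, and they have polynomial condition number. For such matrices, the randomized algorithm of \citet[Theorem 7]{jambulapati} finds a constant-factor preconditioner with polylogarithmically many products. The corollary shows that this cannot be derandomized in the matrix-vector model.

\section{Analysis of \textsc{RandScale}}
\label{sec:rand}

We first bound a single sample from both sides.

\begin{lem}
\label{lem:sample}
Suppose that $\sm\preceq D$, and let $\sigma_{i}=\beta_{i}/D_{i}$. For every $i\in[d]$ and $\Gamma\geq16$, we have
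\[
\Pr\left[\frac{\sigma_{i}}{\kappa\Gamma}\leq Z_{i}\leq\Gamma\sqrt{\sigma_{i}}\right]\geq1-\frac{1}{\Gamma}\ .
\]
\end{lem}

\begin{proof}
Let $G(\xi)=D_{i}^{-1/2}F_{i}(D^{-1/2}\xi)$, so that $Z_{i}=|G(\xi)-G(\xi')|$. The first inequality in \eqref{eq:operator} and $\sm\preceq D$ give
\[
|G(\xi)-G(\xi')|\leq\sqrt{\sigma_{i}}\,\Vert D^{-1/2}(\xi-\xi')\Vert_{\sm}\leq\sqrt{\sigma_{i}}\norm{\xi-\xi'}\ .
\]
By the Gaussian Poincar\'{e} inequality, a Lipschitz function of a standard Gaussian vector has variance at most its squared Lipschitz constant. Hence $\E[Z_{i}^{2}]\leq2\sigma_{i}$ and
\[
\Pr\left[Z_{i}>\Gamma\sqrt{\sigma_{i}}\right]\leq\frac{2}{\Gamma^{2}}\leq\frac{1}{8\Gamma}\ .
\]

We now apply the second inequality in \eqref{eq:operator} to multiples of $e_{i}$. It shows that $G$ increases in $\xi_{i}$ with slope at least $\sigma_{i}/\kappa$. Condition on $\xi'$ and on the other coordinates of $\xi$. The event $Z_{i}<\sigma_{i}/(\kappa\Gamma)$ then confines $\xi_{i}$ to an interval of length at most $2/\Gamma$. Its probability is at most $2/(\sqrt{2\pi}\,\Gamma)\leq0.8/\Gamma$. Adding the two failure probabilities gives the claim.
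\end{proof}

\begin{lem}
\label{lem:stage}
Suppose that $\sm\preceq D\preceq\kappa^{2}\Gamma_{j}^{8}\sm$ before stage $j$. With probability at least $1-\delta/2^{j+1}$, we have $\sm\preceq D\preceq\kappa^{2}\Gamma_{j}^{6}\sm$ after it.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:sample} with $\Gamma=\Gamma_{j}$. If the median $\overline{Z}_{i}$ lies outside the interval in that lemma, then so do at least $m_{j}$ of the $2m_{j}-1$ samples. This has probability at most
\[
\binom{2m_{j}-1}{m_{j}}\Gamma_{j}^{-m_{j}}\leq\left(\frac{4}{\Gamma_{j}}\right)^{m_{j}}\leq\Gamma_{j}^{-m_{j}/2}\leq\frac{\delta}{2^{j+1}d}\ .
\]
By a union bound, with the stated probability all the medians lie in their intervals. The new value of $D_{i}/\beta_{i}$ is $\kappa\Gamma_{j}\overline{Z}_{i}/\sigma_{i}$. It is then at least $1$ and at most $\kappa\Gamma_{j}^{2}/\sqrt{\sigma_{i}}\leq\kappa^{2}\Gamma_{j}^{6}$.
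\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rand}]
The hypothesis of Lemma \ref{lem:stage} holds for $j=n$, and $\Gamma_{j}^{6}=\Gamma_{j-1}^{8}$. Thus, with probability at least $1-\delta$, all stages succeed and the output satisfies $\sm\preceq D\preceq\kappa^{2}\Gamma_{0}^{6}\sm=2^{24}\kappa^{2}\sm$. The number of queries is at most
\[
4\sum_{j=0}^{n}m_{j}=O\Bigg(n+1+\sum_{j\geq0}\left(\frac{3}{4}\right)^{j}\left(j+1+\ln\frac{d}{\delta}\right)\Bigg)=O\left(\ln\ln\rho+\ln\frac{d}{\delta}\right)\ .
\]
The second part of the theorem follows from Lemma \ref{lem:agd} with $Q=2^{24}\kappa^{2}$.
\end{proof}

\begin{rem}
The separation carries over to variational inequalities. When \textsc{RandScale} succeeds, $F$ is $1$-Lipschitz and $\alpha$-strongly monotone with respect to $\norm{\cdot}_{D}$, where $\alpha=2^{-24}\kappa^{-3}$. The step $x-\alpha D^{-1}F(x)$, followed by projection onto $\dom$ in this norm, is then a contraction with factor $\sqrt{1-\alpha^{2}}$. For constant $\kappa$, this reduces $\norm{x-x^{*}}_{\sm}$ by a factor $\epsilon$ with $O(\ln(1/\epsilon))$ further queries. In contrast, for $\dom=\crc$, Theorem \ref{thm:lower} and \eqref{eq:class} give $\norm{\widehat{x}-x^{*}}_{\sm}^{2}\geq\frac{3}{8}\norm{x_{0}-x^{*}}_{\sm}^{2}$. So a deterministic method needs $\widetilde{\Omega}(\sqrt{d})$ queries to halve this distance.
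\end{rem}

\section{Analysis of \textsc{BlockScale} and \textsc{MaskedGD}}
\label{sec:det}

The next lemma shows that each step of \textsc{Peel} removes a fixed fraction of $\norm{u_{s}}_{\sm}^{2}$. It also certifies that the removed coordinates have large curvature. If \textsc{Peel} stops early, we set $u_{S}=0$.

\begin{lem}
\label{lem:peel}
In every step $s$ of \textsc{Peel}, we have
\[
\norm{u_{s+1}}_{\sm}^{2}\leq\left(1-\frac{1}{4\kappa}\right)\norm{u_{s}}_{\sm}^{2}\qquad\text{and}\qquad\sum_{i\in O_{s}}\frac{u_{s,i}^{2}}{\beta_{i}}\leq\frac{4\norm{u_{s}}^{4}}{a_{s}}\ .
\]
\end{lem}

\begin{proof}
By \eqref{eq:secant}, we have $\norm{y_{s}}_{\sm^{-1}}^{2}\leq a_{s}$ and $0<\norm{u_{s}}_{\sm}^{2}\leq\kappa a_{s}$. The coordinates outside $O_{s}$ contribute at most $a_{s}/2$ to $\ip{y_{s}}{u_{s}}$. By Cauchy-Schwarz,
\[
\frac{a_{s}}{2}\leq\sum_{i\in O_{s}}y_{s,i}u_{s,i}\leq\sqrt{a_{s}}\Bigg(\sum_{i\in O_{s}}\beta_{i}u_{s,i}^{2}\Bigg)^{1/2}\ .
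\]
Thus $\sum_{i\in O_{s}}\beta_{i}u_{s,i}^{2}\geq a_{s}/4\geq\norm{u_{s}}_{\sm}^{2}/(4\kappa)$, which gives the first inequality. For $i\in O_{s}$, we have $|u_{s,i}|\leq2\norm{u_{s}}^{2}|y_{s,i}|/a_{s}$. Together with $\norm{y_{s}}_{\sm^{-1}}^{2}\leq a_{s}$, this gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:block}]
For each block, we have $\norm{u_{0}}_{\sm}^{2}\leq d\rho$. By Lemma \ref{lem:peel}, after $S=\lceil4\kappa\ln(2d\rho)\rceil$ steps we have $\norm{u_{S}}_{\sm}^{2}\leq1/2$. Since $u_{S}$ has entries in $\{0,1\}$ and $\sm\succeq I$, it is zero. Hence every coordinate of the block belongs to some $O_{s}$.

For $i\in O_{s}$, we have $\beta_{i}\leq\norm{u_{s}}_{\sm}^{2}\leq\kappa a_{s}=D_{i}$. Lemma \ref{lem:peel} gives $1/\beta_{i}\leq4b^{2}/a_{s}$. Therefore $\sm\preceq D\preceq4\kappa b^{2}\sm$, and the method of Lemma \ref{lem:agd} takes $O(\kappa b\ln(1/\epsilon))$ rounds.

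There are at most $bP$ blocks. Processing $P$ of them at a time takes at most $1+bS$ rounds. The theorem follows because $b\leq2\sqrt{d/P}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:masked}]
Consider one iteration, and let $\gamma=\norm{\nabla f(x)}_{\sm^{-1}}^{2}$. By Lemma \ref{lem:peel}, the choice of $S$, and $I\preceq\sm\preceq\rho I$,
\[
\norm{u_{S}}_{\sm^{-1}}^{2}\leq\norm{u_{S}}_{\sm}^{2}\leq\frac{\norm{\nabla f(x)}_{\sm}^{2}}{2\rho^{2}}\leq\frac{\gamma}{2}\ .
\]
Each nonzero coordinate of $\nabla f(x)$ either belongs to one of the sets $O_{s}$ or survives in $u_{S}$. Thus the second inequality of Lemma \ref{lem:peel} gives $\gamma/2\leq\sum_{s}4\norm{u_{s}}^{4}/a_{s}$. The chosen step $s$ therefore has $\norm{u_{s}}^{4}/a_{s}\geq\gamma/(8S)$.

We have $\ip{\nabla f(x)}{u_{s}}=\norm{u_{s}}^{2}$ and $\norm{u_{s}}_{\sm}^{2}\leq\kappa a_{s}$. By the upper bound in \eqref{eq:class}, the update decreases $f$ by at least
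\[
\frac{\norm{u_{s}}^{4}}{2\kappa a_{s}}\geq\frac{\gamma}{16\kappa S}\geq\frac{f(x)-f(x^{*})}{8\kappa^{2}S}\ .
\]
The last inequality uses $f(x)-f(x^{*})\leq\kappa\gamma/2$, which follows from the lower bound in \eqref{eq:class}. Hence $\lceil8\kappa^{2}S\ln(1/\epsilon)\rceil$ iterations give an $\epsilon$-solution. Each iteration makes at most $S+1$ queries, and $S=O(\kappa\ln\rho)$.
\end{proof}

\end{document}
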